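# A counting proof of global optimality for reweighted belief propagation with ties

Claude

*Autonomous unpublished manuscript*

## Abstract

Many problems in low level vision require minimizing an energy with local and pairwise terms. Meltzer, Yanover and Weiss proved that an assignment which maximizes every singleton and pairwise belief at a fixed point of tree reweighted belief propagation is a global minimum, even when the beliefs have ties. The existing proofs rest on splitting the energy into pieces that this assignment optimizes simultaneously.

In this paper we give a proof that needs no such splitting. We read the message update as an inequality, sum it over the edges, and count. The only assumption on the positive edge weights is that the edges inside any set of $k$ nodes have total weight at most $k$. All tree reweighted choices satisfy it, and we show that the theorem fails for every choice of positive weights that does not.

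## 1 Introduction

Minimizing the energy functions used in stereo is NP hard in general, yet particular instances can be solved with a certificate of optimality. Meltzer, Yanover and Weiss [5] obtained such certificates for benchmark images using tree reweighted belief propagation (TRBP). Their main result is the *TRBP with ties Theorem*. They prove it by perturbing the energy to remove the ties, checking that the messages remain a fixed point, and applying the theorem of Wainwright, Jaakkola and Willsky for beliefs without ties. That theorem in turn writes the energy as an average of energies on trees and uses the exactness of max-product on each tree. The tree argument also handles ties directly [7, Theorem 2].

The simplest earlier proof we know is due to Weiss, Yanover and Meltzer [9, Theorem 1]; see also [6]. It has four ingredients:

1. The beliefs reparameterize the energy.
2. At a fixed point, the pairwise beliefs $b_{ij}$ max-marginalize to the singleton beliefs $b_i$.
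3. With three families of auxiliary nonnegative coefficients, as in Heskes [1], the reparameterization can be regrouped into powers of $b_i$, $b_{ij}$ and $b_{ij}/b_i$.
4. By a separate lemma, an assignment that maximizes the beliefs also maximizes the ratios $b_{ij}/b_i$.

Our proof dispenses with ingredients 3 and 4, and puts a one-line count of nodes and edges in their place. From the first two it keeps only a cancellation of messages and the fact that a maximum is at least each of its terms. It starts from the update equations and invokes no other result.

The tools are not new. The cancellation is the reparameterization idea of [7], and our normalization and edge inequality correspond to the canonical normal form in Kolmogorov and Wainwright [2]. Counting by thresholds is the standard formula for the Lovász extension [4]. Watanabe [8] uses the same count for a different question about the fixed points of binary belief propagation. Our condition on the weights is the one that Loh and Wibisono [3] showed to characterize concavity of the reweighted Bethe entropy. What we add is the direct route from this condition to optimality, together with a converse.

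### 1.1 Reweighted Belief Propagation

Consider a finite graph whose nodes (pixels) $i$ take labels $x_i$ in finite sets, and an energy with real-valued terms

$$E(x)=\sum_i E_i(x_i)+\sum_{ij}E_{ij}(x_i,x_j), \tag{1}$$

where each edge $ij$ is counted once. Let $\Psi_i=e^{-E_i}$ and $\Psi_{ij}=e^{-E_{ij}}$, let $N_i$ be the set of neighbors of $i$, and fix edge weights $\rho_{ij}=\rho_{ji}>0$.

A fixed point consists of positive messages $m_{ij}$, one for each direction of each edge, which together with their beliefs satisfy

$$b_i(x_i)=\alpha\,\Psi_i(x_i)\prod_{j\in N_i}m_{ji}^{\rho_{ij}}(x_i), \tag{2}$$

$$m_{ij}(x_j)=\alpha\max_{x_i}\ \Psi_{ij}^{1/\rho_{ij}}(x_i,x_j)\,\frac{b_i(x_i)}{m_{ji}(x_i)}, \tag{3}$$

$$b_{ij}(x_i,x_j)=\alpha\,\Psi_{ij}^{1/\rho_{ij}}(x_i,x_j)\,\frac{b_i(x_i)}{m_{ji}(x_i)}\,\frac{b_j(x_j)}{m_{ij}(x_j)}. \tag{4}$$

Each $\alpha$ stands for its own positive constant. These are equations 6–8 of [5], with the expression $\Psi_i\prod_{k\in N_i\setminus j}m_{ki}^{\rho_{ki}}\big/m_{ji}^{1-\rho_{ji}}$ abbreviated, up to a constant, as $b_i/m_{ji}$.

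For a set of nodes $S$, let $\rho(S)$ be the total weight of the edges with both ends in $S$. We will assume that

$$\rho(S)\le |S|\qquad\text{for every } S. \tag{5}$$

In TRBP, $\rho_{ij}$ is the probability that edge $ij$ belongs to a random spanning tree or forest. A forest has at most $|S|$ edges inside $S$, so taking expectations gives (5). The choice $\rho_{ij}=1/2$ on the grid, used in [5], also satisfies (5), since a pixel has at most four neighbors.

## 2 Theory

**TRBP with ties Theorem:** Let $b_i,b_{ij}$ be the beliefs at a fixed point, for positive weights satisfying (5). If an assignment $x^*$ maximizes every $b_i$ and every $b_{ij}$, not necessarily uniquely, then $x^*$ is a global minimum of $E$.

The idea is that moving away from $x^*$ costs some amount $u_i\ge0$ at each pixel, and an edge can refund at most $\rho_{ij}\min(u_i,u_j)$. Condition (5) keeps the refunds from exceeding the costs.

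**Proof:** Rescale every potential, message and belief to equal 1 at $x^*$. This only changes the constants $\alpha$ and shifts $E$ so that $E(x^*)=0$. Now every $\alpha$ equals 1. For (2) and (4), evaluate at $x^*$. For (3), set $x_j=x_j^*$: the left side is 1, and the expression being maximized is $b_{ij}(x_i,x_j^*)$, whose maximum is 1.

Fix any assignment $x$, evaluate all functions at $x$, and put $u_i=-\log b_i$. Since $x^*$ maximizes $b_i$, we have $u_i\ge0$. Take logarithms in (2). Do the same in (3) after dropping the maximum, using the message sent by the endpoint with the smaller $u$. This gives

$$E_i=u_i+\sum_{j\in N_i}\rho_{ij}\log m_{ji},\qquad\quad E_{ij}\ \ge\ -\rho_{ij}\min(u_i,u_j)-\rho_{ij}\log (m_{ij}m_{ji}).$$

When we sum over all nodes and edges, the messages cancel. With $S_t=\{i:u_i>t\}$ we obtain

$$E(x)-E(x^*)\ \ge\ \sum_i u_i-\sum_{ij}\rho_{ij}\min(u_i,u_j)\ =\ \int_0^\infty\big(|S_t|-\rho(S_t)\big)\,dt\ \ge\ 0. \tag{6}$$

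The equality holds because node $i$ lies in $S_t$ exactly when $t<u_i$, and edge $ij$ lies inside $S_t$ exactly when $t<\min(u_i,u_j)$. The last inequality is (5). ∎

The next observation is not needed for the proof. It shows that no generality was lost by assuming (5).

**Observation:** On any graph, suppose that positive weights $\rho_{ij}$ violate (5). Then there are an energy with binary labels and a fixed point at which one assignment uniquely maximizes all the beliefs but is not a global minimum.

**Proof:** Take $x_i\in\{0,1\}$, $E_i=x_i$ and $E_{ij}=-\rho_{ij}x_ix_j$, and set all messages to 1. Then (2) gives $b_i=e^{-x_i}$. Equation (3) holds because $\max_{x_i}e^{x_i(x_j-1)}=1$ for both values of $x_j$. Equation (4) gives $b_{ij}=e^{x_ix_j-x_i-x_j}$. Thus the all-zero assignment uniquely maximizes every belief, and its energy is 0. But the indicator vector of a set $S$ has energy $|S|-\rho(S)$, which is negative when $S$ violates (5). ∎

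## 3 Example: the stereo grid

For the four-connected grid with $\rho_{ij}=1/2$, even the integral in (6) can be avoided. Extend $u$ by zero to the infinite square lattice. Each node then has four neighbors, and $u_i+u_j-2\min(u_i,u_j)=|u_i-u_j|$. Under the hypotheses of the theorem, the first inequality in (6) therefore reads

$$E(x)-E(x^*)\ \ge\ \frac14\sum_{ij}|u_i-u_j|, \tag{7}$$

where the sum is over the edges of the lattice. The right side vanishes only if $u$ is identically zero. Hence every global minimum agrees with $x^*$ at all pixels whose belief has no tie.

No larger uniform weight works for all image sizes and all energies. An $n\times n$ grid with $n\ge2$ has $2n(n-1)$ edges, so a uniform weight $\rho>n/(2n-2)$ violates (5). By the Observation, the conclusion of the theorem fails for some energy on every sufficiently large grid when $\rho>1/2$ is fixed.

## 4 Discussion

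We have derived the theorem of [5] by summing one inequality per edge. Ties need no special treatment, since they only allow some $u_i$ to vanish.

The earlier proofs work with a decomposition of the weights, either into trees or into auxiliary coefficients. Given a distribution over trees, the coefficients can be found by rooting the trees. Given only (5), one finds them with a weighted form of Hall's marriage theorem, as in [3], so the sufficiency of (5) also follows by combining that argument with [9]. Our proof avoids these constructions because it picks the direction of each edge *after* seeing the competing assignment $x$. Each edge can then simply use the better of its two inequalities.

The count that remains cannot be avoided: for the energy in the Observation, the conclusion of the theorem is precisely statement (5). In this sense, the proof reduces the theorem for all pairwise energies on a weighted graph to the theorem for a single binary energy.

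Like the theorem of [5], our result concerns pairwise energies at a fixed point, and does not assert that the messages converge or that a suitable $x^*$ exists. Higher order factors and more general counting numbers are treated in [9].
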